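# Noise-Tail Thresholds for Causal Direction on Mixed Data with Non-Invertible Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qin, Wang and Zhou attribute the identifiability of a discrete-continuous causal pair to the gap between countable and uncountable sets. Their reverse mechanisms are either invertible in the noise or have finitely many regions. We study how far the asymmetry extends when the reverse mechanism is arbitrary and its noise is merely discrete. Let the cause take $T$ values, and let the real-valued effect have continuous positive conditional densities. Say that a discrete noise has rate $r$ if the mass outside its $n$ likeliest values decays like $r^n$. No dependent pair can be reversed at a rate below $1/2$. For additive models with distinct category effects and Gaussian, logistic or Student noise, we construct exact reverse models with rates arbitrarily close to $T^{-1/(T-1)}$. We prove that this rate is optimal for these models when $T\le3$. For every $T$, it is almost surely optimal after an arbitrarily small smooth random perturbation of the noise density. For the unperturbed models with $T\ge4$, we determine the logarithm of the optimal rate within a factor $1+1/\log T$.

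## 1 Introduction

Observational data can reveal which of two variables causes the other only if some explanations of the data are excluded. Structural equation models do so by restricting the mechanism or the noise. It is therefore important to know which restrictions an identifiability theorem really needs.

Mixed data appear to need very few. For a discrete $X$ and a continuous $Y$, Qin, Wang and Zhou [1] compare a forward model $Y=f(X,U)$ with a reverse model $X=g(Y,V)$. Under a sufficiently regular forward model, $\Pr(X=x\mid Y=y)$ is continuous in $y$. Under their reverse models it takes countably many values. Both can hold only if $X$ and $Y$ are independent, and the authors regard this asymmetry as intrinsic to the variable types.

Their argument, however, also restricts $g$. Either $V$ is integer-valued and $g(y,\cdot)$ is invertible, or $g$ sees $y$ only through a finite partition. When $X$ has finitely many values, both assumptions reduce to noise with finitely many values. They do not cover a general mechanism that turns a latent count, such as a Poisson or geometric variable, into a category.

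In this paper, we allow every measurable $g$ and every discrete $V$. Countability then identifies nothing by itself, and the relevant quantity is how fast the tail of $V$ must decay. We call the best achievable decay rate the *critical rate* of the pair. Let $T$ be the number of categories and put
$$\rho_T=T^{-1/(T-1)}.$$
A volume count shows that noise with rate below $\rho_T$ cannot generate an open set of distributions on $T$ categories. A reverse model only has to generate a curve of distributions, so one might expect much lighter noise to suffice. We show that a typical curve is as expensive as an open set. There are three contributions.

1. We characterize the noise laws for which invertibility can be dropped, assuming continuous positive conditional densities. They include all laws of rate below $1/2$, and hence all Poisson laws.
2. We construct exact reverse models with rates approaching $\rho_T$, provided that very rare categories have very different posterior probabilities. This covers additive Gaussian, logistic and Student models with distinct category effects. The best general construction we know of has rate $1-1/T$, and ours improves its decay exponent by a factor asymptotic to $\log T$.
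3. We prove that $\rho_T$ is a lower bound for almost every smoothly perturbed additive model with distinct category effects. For $T=3$, it is a lower bound for every pair whose posterior curve has a smooth arc of nonzero curvature. In particular, a mixture of three Gaussians with a common variance and distinct means has critical rate exactly $1/\sqrt3$.

## 2 Related Work

Later work on mixed data has studied additive models [2], monotone density ratios [3], and ordinal and exponential-family models [4]. These works restrict the form of the mechanism. Entropic causal inference [5] instead leaves the mechanism free and limits the noise, and proves generic identifiability from noise cardinality for two finite-valued variables. We adopt that viewpoint for mixed pairs, where the reverse noise is necessarily infinite-valued.

Finding reverse noise is a coupling problem. Li [6] couples infinite families of distributions by geometric splitting, which gives rate $2^{-1/T}$. Compton [7] shows that the geometric law with ratio $1-1/T$ is the optimal coupling of all distributions on $T$ outcomes. Prop. 4.1 below restates this fact for causal pairs and is not new.

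The distributions generated by a noise law form a set of subset sums when $T=2$, a subject going back to Kakeya [8]. For $T=3$ and geometric noise they form a Sierpiński gasket. Broomhead, Montaldi and Sidorov [9] show that it has zero area for ratios below $1/\sqrt3$ and nonempty interior for ratios above about $0.648$. Zero area does not exclude curves, and the gasket contains segments as soon as the ratio is $1/2$. Our lower bounds concern curves and hold for all discrete noise laws.

Two techniques are borrowed. Lemma 5.1 uses the second-moment and random-translate method of Erdős and Rényi [10], and its exponent is the one found for random multiway number partitioning [11]. Lemma A.1 is an entropy form of Córdoba's $L^2$ argument for planar Kakeya sets [12].

## 3 Model Definition

Let $X\in[T]=\{1,\dots,T\}$, where $T\ge2$ and $\pi_x=\Pr(X=x)>0$, and let $Y\in\mathbb R$. We write $d=T-1$ and use natural logarithms. The *posterior curve* is $\eta(y)=(\Pr(X=x\mid Y=y))_{x\in[T]}$.

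**Definition 3.1.** (Forward models) *A pair $(X,Y)$ is* regular *if $X$ and $Y$ are dependent and each conditional law of $Y$ given $X=x$ has a continuous, strictly positive density. It is* additive *if*
$$Y=a_X+U,\qquad U\perp\!\!\!\perp X,$$
*where $a_1,\dots,a_T$ are distinct and $U$ has a continuous, strictly positive density $u$.*

Additive pairs are regular, and they are tree-structured causal models satisfying Cond. 4.1 of [1]. For a regular pair, $\eta$ is continuous and has positive coordinates.

**Remark 3.1.** We impose continuity on the densities because continuity and invertibility of $f(x,\cdot)$, as assumed in [1, Thm. 4.1], do not suffice. Let $Y$ be standard normal and let $X=\mathbb I(Y>0)+V$, where $V$ is independent of $Y$ and has support $\mathbb Z$. Each conditional distribution function $F_x$ of $Y$ is a homeomorphism onto $(0,1)$. If $\Phi$ is the normal distribution function, then $U=\Phi^{-1}(F_X(Y))$ is standard normal and independent of $X$, and $Y=F_X^{-1}(\Phi(U))$. Thus both directions hold. The proof in [1] omits a Jacobian. That factor equals one for additive noise, so the additive case is unaffected.

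**Definition 3.2.** (Reverse model) *A* reverse model *for a pair with law $P$ consists of a Borel function $g$ and an integer-valued $V\perp\!\!\!\perp Y$ such that $(g(Y,V),Y)\sim P$. Let $q_1\ge q_2\ge\cdots$ be the masses of $V$, padded with zeros if necessary. The* rate *of $V$ and the* critical rate *of $P$ are*
$$\rho(V)=\limsup_{n\to\infty}\tau_n^{1/n}\quad\text{with}\quad\tau_n=\sum_{k>n}q_k,\qquad\qquad\rho^*(P)=\inf\rho(V),$$
*where the infimum is over all reverse models for $P$.*

A reverse model expresses the posterior as a weighted vote of the piecewise constant classifiers $g(\cdot,v)$, with weights $q_k$. With $e_1,\dots,e_T$ the standard basis, the possible outcomes of such a vote are
$$S_T(q)=\Big\{\sum_kq_ke_{\omega_k}:\ \omega\in[T]^{\mathbb N}\Big\}.$$

**Lemma 3.1.** *A regular pair has a reverse model with masses $q$ if and only if $\eta(y)\in S_T(q)$ for every $y$. In that case there are Borel functions $\omega_k$ with $\eta(y)=\sum_kq_ke_{\omega_k(y)}$ for every $y$.*

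## 4 Identifiability

**Definition 4.1.** (Identifiability) *The direction $X\to Y$ is* identifiable against *a class of noise laws if no reverse model has its noise law in that class.*

We begin with a fixed noise law. Let $E(q)=\{\sum_{k\in A}q_k:A\subseteq\mathbb N\}$.

**Theorem 4.1.** *If $E(q)$ has empty interior, then every regular pair is identifiable against $q$. This holds whenever $\rho(V)<1/2$. If $E(q)$ has nonempty interior, then some additive pair with $T=2$ and logistic noise is not identifiable against $q$.*

Invertibility is therefore unnecessary for Poisson or discrete Gaussian noise, which have rate zero. At the other extreme, one discrete law can reverse all pairs.

**Proposition 4.1.** (After [7, 9]) *Geometric noise $q_k=(1-r)r^{k-1}$ with $1-1/T\le r<1$ gives a reverse model for every regular pair. If $X$ is uniform and $Y=\mathbb I(X=T)+U$ with independent standard normal $U$, then $\rho^*(P)=1-1/T$.*

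Hence $1/2\le\rho^*(P)\le1-1/T$ for every regular pair, which settles $T=2$. The extremal example has $T-1$ categories that become rare at the same speed. The next condition excludes this behavior.

**Condition 4.1.** *For every $R>1$ there is $\theta>0$ such that, for all $y$ and all $x\ne x'$,*
$$\max\{\eta_x(y),\eta_{x'}(y)\}<\theta\quad\Longrightarrow\quad\eta_x(y)/\eta_{x'}(y)\notin[1/R,R].$$

**Theorem 4.2.** *If a regular pair satisfies Cond. 4.1, then $\rho^*(P)\le\rho_T$.*

We next show that this bound is typically exact, even when the reverse model only has to approximate $P$. Let $D_n(P)$ be the infimum of the total variation distance from $P$ to laws that have a reverse model with at most $n$ noise values. Merging the tail of $V$ into its likeliest value gives $D_n(P)\le\tau_n$, so
$$\limsup_nD_n(P)^{1/n}\le\rho^*(P).\tag{4.1}$$

Fix a smooth $\varphi:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals one on $[-1/2,1/2]$. For $\varepsilon>0$, define
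$$\xi(z)=\varepsilon\sum_{\ell\ge1}2^{-\ell^2}\sum_{h\in\mathbb Z}\zeta_{\ell,h}\,\varphi(2^\ell z-h),\tag{4.2}$$
where the $\zeta_{\ell,h}$ are independent and uniform on $[-1,1]$. Every realization is smooth, and $\|\xi^{(k)}\|_\infty\le C_k\varepsilon$ for each $k\ge0$.

**Theorem 4.3.** *Take any additive pair and any $\varepsilon>0$. Let $P_\xi$ be obtained by replacing $u$ with the density proportional to $ue^\xi$. Almost surely,*
$$\rho^*(P_\xi)\ \ge\ \liminf_nD_n(P_\xi)^{1/n}\ \ge\ \rho_T.$$
*If the original pair satisfies Cond. 4.1, then almost surely*
$$\rho^*(P_\xi)=T^{-1/(T-1)}\qquad\text{and}\qquad D_n(P_\xi)=T^{-n/(T-1)+o(n)}.$$

**Remark 4.1.** Both the reverse mechanism and its noise law may be chosen after seeing $\xi$. A single null set of perturbations accounts for all of them.

To treat a specified model, such as a Gaussian one, we replace randomness by curvature.

**Condition 4.2.** *There is a point $y_0$ near which $\eta$ is twice continuously differentiable and at which $\eta_i'\eta_j''-\eta_j'\eta_i''\ne0$ for all $i\ne j$.*

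**Theorem 4.4.** *Let $T\ge3$, and let $h_T$ be the entropy of $(1/T,\,1/T,\,1-2/T)$. If a regular pair satisfies Cond. 4.2, then $\rho^*(P)\ge e^{-h_T/2}$. For $T=3$, this bound equals $\rho_3=1/\sqrt3$.*

**Corollary 4.1.** *Every additive pair with Gaussian, logistic or Student noise satisfies Cond. 4.1. Its critical rate is $1/2$ if $T=2$ and $1/\sqrt3$ if $T=3$. For every $T$,*
$$\frac{\log T}{T-1}\ \le\ \log\frac1{\rho^*(P)}\ \le\ \frac{1+\log T}{T}.$$

| $T$ | Lower bound (Thm. 4.4) | $\rho_T$ (Thms. 4.2, 4.3) | Upper bound from [7] |
|---|---|---|---|
| 3 | 0.5774 | 0.5774 | 0.6667 |
| 4 | 0.5946 | 0.6300 | 0.7500 |
| 10 | 0.7265 | 0.7743 | 0.9000 |

Table 1: Bounds on the critical rate for the pairs in Cor. 4.1.

## 5 Proposed Construction

The noise in Thm. 4.2 is built in three phases. Lists may contain repeated entries, and disjoint sublists use different positions.

**Phase 1.** *Covering residues.* A list of length $m$ can be divided among $T$ categories in $T^m$ ways. We first make nearly full use of these choices modulo a prime.

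**Lemma 5.1.** *For every sufficiently large prime $p$, there is a list of $d\log_Tp+O_T(\log\log p)$ elements of $\mathbb F_p$ such that each vector in $\mathbb F_p^d$ is the vector of sums of $d$ disjoint sublists.*

**Phase 2.** *Producing digits.* We lift the residues to integers. The resulting list can supply a digit to all $d$ coordinates at once, up to a fixed offset. It can also supply a digit to one coordinate with no offset.

**Lemma 5.2.** *For every $r\in(\rho_T,1)$, there are integers $b\ge2$ and $o\ge0$ and a list $\mathcal C$ of positive integers such that $b^{-1/|\mathcal C|}<r$ and:*

*(a) for every $t\in\{0,\dots,b-1\}^d$, there are $d$ disjoint sublists with sums $t_1+o,\dots,t_d+o$;*

*(b) every $t\in\{0,\dots,b-1\}$ is the sum of a sublist.*

**Phase 3.** *Admitting rare categories.* We use the weights $b^{-j}\mathcal C$ to produce the $j$-th digits of the rescaled posterior. A rare category has too little probability to absorb the offsets at its leading digits, so it gets exclusive use of those levels through (b). A sparse supply of spare weights clears the digits of the other categories at the same levels. Cond. 4.1 ensures that two rare categories never need the same level exclusively.

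## 6 Conclusion

Without invertibility, the discrete-continuous asymmetry depends on the law of the discrete noise. Every regular pair is identifiable against rates below $1/2$, and every regular pair can be reversed at rate $1-1/T$. For additive pairs satisfying Cond. 4.1, the transition after a small random perturbation occurs almost surely at $T^{-1/(T-1)}$. We have not determined the exact critical rate of an unperturbed Gaussian pair with $T\ge4$, and our results concern two variables only.

## References

[1] T. Qin, T.-Z. Wang, and Z.-H. Zhou, "Learning causal structure on mixed data with tree-structured functional models," in *SDM*, 2023.

[2] R. Yao, T. Verdonck, and J. Raymaekers, "Causal discovery in mixed additive noise models," in *AISTATS*, 2025, pp. 3088–3096.

[3] T. N. Maeda, S. Shimizu, and H. Matsui, "Density ratio-based causal discovery from bivariate continuous-discrete data," arXiv:2505.08371.

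[4] S. Mishra and U. Mitra, "On the identifiability of mixed ordinal and exponential family causal DAGs under linear parametric models," arXiv:2609.17942.

[5] M. Kocaoglu, A. G. Dimakis, S. Vishwanath, and B. Hassibi, "Entropic causal inference," in *AAAI*, 2017.

[6] C. T. Li, "Efficient approximate minimum entropy coupling of multiple probability distributions," *IEEE Trans. Inf. Theory*, 2021.

[7] S. Compton, "A tighter approximation guarantee for greedy minimum entropy coupling," arXiv:2203.05108.

[8] S. Kakeya, "On the partial sums of an infinite series," *Sci. Rep. Tôhoku Imp. Univ.*, vol. 3, 1914.

[9] D. Broomhead, J. Montaldi, and N. Sidorov, "Golden gaskets: variations on the Sierpiński sieve," *Nonlinearity*, vol. 17, 2004.

[10] P. Erdős and A. Rényi, "Probabilistic methods in group theory," *J. Analyse Math.*, vol. 14, 1965.

[11] H. Bauke, S. Mertens, and A. Engel, "Phase transition in multiprocessor scheduling," *Phys. Rev. Lett.*, vol. 90, 2003.

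[12] A. Córdoba, "The Kakeya maximal function and the spherical summation multipliers," *Amer. J. Math.*, vol. 99, 1977.

## A Proofs

Distances in $\mathbb R^T$ use the maximum norm. Positive constants $c,C$ may change between occurrences and never depend on $n$.

### A.1 Fixed noise laws

*Proof of Lemma 3.1.* The set $S_T(q)$ is a continuous image of $[T]^{\mathbb N}$, so it is compact. A reverse model gives $\eta(y)\in S_T(q)$ for almost every $y$, and continuity extends this to every $y$.

Conversely, for a word $w\in[T]^n$, let $S_w$ be the image of the sequences beginning with $w$. It is compact and has diameter at most $\tau_n$. Choose $\omega_n(y)$ recursively as the least letter for which $\eta(y)\in S_{\omega_1(y)\cdots\omega_n(y)}$. These functions are Borel and represent $\eta(y)$. If $v_k$ is the noise value with mass $q_k$, set $g(y,v_k)=\omega_k(y)$. □

*Proof of Theorem 4.1.* In a reverse model, each $\eta_x(\mathbb R)$ is an interval contained in $E(q)$. If $E(q)$ has empty interior, then $\eta$ is constant, contradicting dependence. The set $E(q)$ is covered by $2^n$ intervals of length $\tau_n$, so it is null when $\rho(V)<1/2$.

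Now let $\pi_1$ be an interior point of $E(q)$. Take $a_1=0$, $a_2=\mu>0$ and standard logistic noise. Since $\log u$ is $1$-Lipschitz, the posterior odds stay within a factor $e^\mu$ of the prior odds. For small $\mu$ we get $\eta_1(\mathbb R)\subseteq E(q)$, and Lemma 3.1 applies. □

*Proof of Proposition 4.1.* Given a probability vector, assign the masses in order to a coordinate with the largest unfilled amount. Before step $k$, that amount is at least $\tau_{k-1}/T\ge q_k$. No coordinate is overfilled, so $S_T(q)$ is the whole simplex.

In the example, the posterior runs through $(t,\dots,t,1-dt)$ for $0<t<1/d$. Any reverse noise therefore has infinite support. For $n\ge d$ and $t<q_n$, the first $d$ coordinates can use only masses with index above $n$. Thus $dq_n\le\tau_n$, which gives $\tau_n\ge(1-1/T)\tau_{n-1}$. □

### A.2 The construction

*Proof of Lemma 5.1.* Let $n$ be the least multiple of $T$ with $T^n\ge p^d$. Let $\Omega\subseteq[T]^n$ consist of the words using each letter $n/T$ times, so that $|\Omega|\ge T^n/(n+1)^T$. Choose $r_1,\dots,r_n$ independently and uniformly in $\mathbb F_p$, and put $F(\omega)=\sum_kr_ke_{\omega_k}$.

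Draw $\omega,\omega'$ independently and uniformly from $\Omega$. Form the graph on $[T]$ with edges $\{\omega_k,\omega'_k\}$. If it has $\nu$ components, the vectors $e_{\omega_k}-e_{\omega'_k}$ span a space of dimension $T-\nu$. Given the words, $F(\omega)=F(\omega')$ therefore has probability $p^{-(T-\nu)}$.

Fix $\omega$ and a partition of $[T]$ with class sizes $t_1,\dots,t_\nu$. For these classes to be the components, $\omega'_k$ must lie in the class of $\omega_k$ for every $k$. The number of such $\omega'$ is at most
$$\prod_it_i^{\,t_in/T}\le T^{n(T-\nu)/d},$$
because convexity gives $t\log t\le(t-1)(T\log T)/d$ on $[1,T]$. There are at most $T^T$ partitions, and $T^{n/d}\ge p$. Hence
$$\Pr\big(F(\omega)=F(\omega')\big)\le\frac{(T(n+1))^T}{T^n}\max_{1\le\nu\le T}\Big(\frac{T^{n/d}}p\Big)^{T-\nu}=\frac{(T(n+1))^T}{p^d}.$$

Fix residues for which the collision probability satisfies this bound. The first $d$ coordinates of $F$ determine the last. By Cauchy–Schwarz, they cover at least a fraction $\alpha=(T(n+1))^{-T}$ of $\mathbb F_p^d$.

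Suppose the covered set $G$ misses a fraction $\beta$. Averaging over $v\in\mathbb F_p^d$ gives a $v$ for which $G\cup(G+v)$ misses at most a fraction $\beta^2$. Appending $v_1,\dots,v_d$ to the list covers this union. After $k$ rounds the missed fraction is at most $\exp(-\alpha2^k)$, which is below $p^{-d}$ for some $k=O_T(\log\log p)$. □

*Proof of Lemma 5.2.* Take the list from Lemma 5.1, append one arbitrary residue, and call the resulting length $m$. For large $p$ we have $p^{-1/m}<r$. Also $2^m\ge2p$, since the subset sums of the original list cover $\mathbb F_p$.

Set $\sigma_0=2p$. Let $c_k$ be the integer in $(\sigma_{k-1}-p,\sigma_{k-1}]$ that represents the $k$-th residue, and set $\sigma_k=\sigma_{k-1}+c_k$. Then $\sigma_k-p\ge2(\sigma_{k-1}-p)$, so $\sigma_m\ge2p^2$. If $z\in[0,\sigma_k]$, then $z$ or $z-c_k$ lies in $[0,\sigma_{k-1}]$. Consequently,
$$\text{subtracting a suitable sublist of }(c_k)\text{ takes any }z\in[0,2p^2]\text{ into }[0,2p].\tag{A.1}$$

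Fix $s$ with $2^s>\sigma_m$, and let $b=p^B$. The list $\mathcal C$ consists of:

- the numbers $p^ic_k$, for $0\le i<B$ and $1\le k\le m$;
- the numbers $1,2,\dots,2^{s-1}$;
- $d$ copies of $b,2b,\dots,2^{s-1}b$.

Its length is $Bm+Ts$, so $b^{-1/|\mathcal C|}<r$ for large $B$.

For (b), apply (A.1) at the scales $p^{B-1},\dots,p,1$. The remainder is an integer at most $2p$, which the second group supplies.

For (a), process $i=0,\dots,B-1$ in increasing order. Lemma 5.1 lets us assign the entries $p^ic_k$ so that the $x$-th running sum is congruent to $t_x$ modulo $p^{i+1}$, for all $x\le d$ at once. The final sums are $t_x+b\kappa_x$ with $0\le\kappa_x<2^s$. Add $b(2^s-1-\kappa_x)$ from the $x$-th copy in the third group. This proves (a) with $o=b(2^s-1)$. □

*Proof of Theorem 4.2.* Fix $r\in(\rho_T,1)$, and take $b,o,\mathcal C$ from Lemma 5.2. Choose $K$ with $b^{K-1}\ge o+2$, and put $Q=b^K+1$.

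**The noise.** We use three kinds of weights:

- $N$ *unit weights*, each equal to $1$;
- the weights $b^{-j}\mathcal C$ at each *level* $j\ge1$;
- for each $i\in\{0,L,2L,\dots\}$, $d$ copies of the *spare weights* $b^{-i}2^l/Q$, where $1\le2^l<2Q$.

Let $A$ be the number of spare weights at one index $i$. Choose $L$ so that $b^{-1/(|\mathcal C|+A/L)}<r$. The total weight is $\Lambda=N+\Lambda_0$, where $\Lambda_0$ does not depend on $N$. Take $\theta$ from Cond. 4.1 with $R=b^{K+L+1}$, and choose $N\ge\max\{d\Lambda_0,(o+2)/\theta\}$.

The masses of $V$ are these weights divided by $\Lambda$. The unit weights and the weights with index at most $J$ number $J(|\mathcal C|+A/L)+O(1)$. The others have total mass $O(b^{-J})$. Hence $\rho(V)<r$.

Fix $y$, and relabel the categories so that $\eta_T(y)$ is largest. Put $z_x=\Lambda\eta_x(y)$ for $x\le d$. Then $\sum_{x\le d}z_x\le(1-1/T)\Lambda\le N$. By Lemma 3.1, it suffices to find disjoint collections of weights with sums $z_1,\dots,z_d$, since category $T$ can take the rest. Below, $x$ and $x'$ range over $[d]$.

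**Allocating the levels.** Let $j_x$ be the least $j\ge1$ with $z_x\ge(o+2)b^{1-j}$. Call $x$ *rare* if $j_x\ge2$, and define its *window*
$$W_x=\{j\ge1:\ j_x-K\le j<j_x\}.$$
The window is empty unless $x$ is rare. A rare category satisfies
$$(o+2)b^{1-j_x}\le z_x<(o+2)b^{2-j_x}.\tag{A.2}$$
In particular, $\eta_x(y)<\theta$. By Cond. 4.1 and (A.2), distinct rare categories satisfy $|j_x-j_{x'}|>K+L$. Their windows are therefore disjoint.

For rare $x'$, let $i(x')$ be the largest multiple of $L$ strictly below $\min W_{x'}$. The separation just proved gives
$$j_x-1\le i(x')<\min W_{x'}\qquad\text{whenever }j_x<j_{x'}.\tag{A.3}$$
In particular, the indices $i(x')$ are distinct.

Let $G_x$ be the set of levels $j\ge j_x$ that lie in no window. For a fixed $x$, start with
$$w=z_x-o\sum_{j\in G_x}b^{-j}-\sum_{x':\,j_{x'}>j_x}b^{-i(x')}.$$
By (A.3), the subtracted amount is at most $(o+2)b^{1-j_x}$, so $0\le w\le z_x$. The digit of $w$ at level $j$ means $\lfloor b^jw\rfloor\bmod b$. By (A.2) and the choice of $K$, the digits at levels $1\le j<j_x-K$ vanish.

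**Clearing the later windows.** Process the categories $x'$ with $j_{x'}>j_x$ in increasing order of $j_{x'}$. Write $i=i(x')$ and $f=\min W_{x'}$, and consider
$$w_h=w+b^{-i}-hb^{-i}/Q.$$
There are $Q$ consecutive integers $h\in[1,2Q)$ for which $\lfloor b^iw_h\rfloor=\lfloor b^iw\rfloor$. Since $f-1\ge i$ and $\gcd(b,Q)=1$, the corresponding numbers $b^{f-1}w_h$ form $Q$ equally spaced points modulo one. One of them has fractional part below $1/Q<b^{-K}$. For this $h$, the digits of $w_h$ vanish on $W_{x'}$.

Replace $w$ by $w_h$. Give category $x$ spare weights of total $hb^{-i}/Q$ from the $x$-th copy at index $i$. The integer part and the digits at levels up to $i$ do not change. By (A.3), this includes all levels below $j_x$ and all windows already cleared.

At the end, the digits $t_{x,j}$ of $w$ vanish outside $W_x\cup G_x$, and
$$z_x=\lfloor w\rfloor+\sum_{j\in W_x}t_{x,j}b^{-j}+\sum_{j\in G_x}(t_{x,j}+o)b^{-j}+(\text{spare weights given to }x).$$

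**Assigning the weights.** The integer parts total at most $N$, so the unit weights supply them. At a level in $W_x$, only $x$ needs any weight, and Lemma 5.2(b) supplies it. At a level $j$ outside the windows, Lemma 5.2(a) serves all $x$ with $j_x\le j$ at once. Every unused weight goes to category $T$. Thus $\rho^*(P)<r$ for every $r\in(\rho_T,1)$. □

### A.3 The lower bounds

*Proof of Theorem 4.3.* Write $\eta$ for the posterior of $P_\xi$, and let $\kappa=\frac12\min_{x\ne x'}|a_x-a_{x'}|$. Since $\xi$ is uniformly bounded, the density of $Y$ and all coordinates of $\eta$ are at least a deterministic $c>0$ on $[0,\kappa]$.

Fix $0<r<\rho_T$ and put $M=n^2$. For $t\in[0,\kappa/M)$, let $y_j=t+j\kappa/M$, where $0\le j<M$.

**Independent posterior values.** The $TM$ points $y_j-a_x$ are $\kappa/M$-separated. Let $\ell$ be the least positive integer with $2^{-\ell}\le\kappa/(2M)$, so $\ell=O(\log n)$. To each of these points $z$, attach the coefficient $\zeta_{\ell,h}$, where $h$ is an integer nearest to $2^\ell z$. Its bump in (4.2) equals one at $z$ and zero at all the other points.

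Condition on all coefficients except those attached to $y_j-a_x$ with $x\le d$. The $dM$ log-odds $\log(\eta_x(y_j)/\eta_T(y_j))$ are then independent and uniform on intervals of length $2\varepsilon2^{-\ell^2}$. Log-odds are Lipschitz on vectors whose coordinates are at least $c$. So for any fixed $s_0,\dots,s_{M-1}\in\mathbb R^T$ and any $\delta>0$,
$$\Pr\big(\|\eta(y_j)-s_j\|\le\delta\text{ for all }j\big)\le(C\delta2^{\ell^2})^{dM}.\tag{A.4}$$

**Reducing to finitely many candidates.** Suppose $D_n(P_\xi)<r^n$. Take a law $P'$ within distance $r^n$ that has a reverse model with masses $q_1,\dots,q_n$. Its kernel $\tilde\eta(y)$, the law of $g(y,V)$, lies in $S_T(q)$. Replacing the $Y$-marginal of $P'$ by that of $P_\xi$ moves $P'$ by at most $r^n$. Hence $\mathbb E_{P_\xi}\|\eta(Y)-\tilde\eta(Y)\|\le2r^n$, and
$$\int_0^\kappa\operatorname{dist}(\eta(y),S_T(q))\,dy\le Cr^n.$$
By Markov's inequality, for at least half of the shifts $t$, all $M$ vectors $\eta(y_j)$ lie within $CMr^n$ of $S_T(q)$.

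Rounding each $q_k$ down to a multiple of $r^n$ adds an error of at most $nr^n$. So for at least half of the shifts, the following event $\mathcal B_t$ occurs: there are $\hat q\in(r^n\mathbb Z\cap[0,1])^n$ and words $\omega^0,\dots,\omega^{M-1}\in[T]^n$ such that
$$\Big\|\eta(y_j)-\sum_k\hat q_ke_{\omega^j_k}\Big\|\le Cn^2r^n\qquad\text{for all }j.$$

**Counting.** For each fixed $t$, a union bound and (A.4) give
$$\Pr(\mathcal B_t)\le(2r^{-n})^n\,T^{nM}\big(Cn^2r^n2^{\ell^2}\big)^{dM}=\exp\big(n^3\log(Tr^d)+O(n^2\log^2n)\big).$$
By Fubini's theorem and Markov's inequality, the probability that $\mathcal B_t$ occurs for at least half of the shifts is at most twice this bound. The bound is summable because $Tr^d<1$. By Borel–Cantelli, almost surely $D_n(P_\xi)\ge r^n$ for all large $n$. Letting $r$ increase to $\rho_T$ along a sequence and using (4.1) proves the first claim.

The perturbation changes each posterior coordinate by a factor bounded above and below, so it preserves Cond. 4.1. The second claim now follows from Thm. 4.2 and (4.1). □

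**Lemma A.1.** *Let $A$ and $Z$ take finitely many values, let $\mathcal Z_a$ be the support of $Z$ given $A=a$, and let $A'$ be an independent copy of $A$. Then*
$$I(Z;A)\ge H(Z\mid A)-\log\mathbb E|\mathcal Z_A\cap\mathcal Z_{A'}|.$$

*Proof.* By Jensen's inequality and then Cauchy–Schwarz,
$$\begin{aligned}H(Z\mid A)-\tfrac12H(Z)&=\mathbb E\log\frac{\sqrt{p(Z)}}{p(Z\mid A)}\\&\le\log\sum_z\sqrt{p(z)}\,\Pr(z\in\mathcal Z_A)\le\tfrac12\log\sum_z\Pr(z\in\mathcal Z_A)^2.\end{aligned}$$
The last sum equals $\mathbb E|\mathcal Z_A\cap\mathcal Z_{A'}|$. Multiply by two and rearrange. □

*Proof of Theorem 4.4.* Suppose a reverse model has $\rho(V)<e^{-\alpha}$ with $\alpha>0$, so that $\tau_n\le Ce^{-\alpha n}$. We must show that $2\alpha\le h_T$. The idea is that a block of letters $\omega_k(y)$ must both locate $y$ more precisely and repeat information about the tangent direction.

By Cond. 4.2, there is a compact interval $J$ around $y_0$ on which every planar curve $\gamma=(\eta_i,\eta_j)$ with $i\ne j$ satisfies
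$$\|\gamma(y)-\gamma(y')\|\ge c|y-y'|,\qquad|\det(\gamma'(y),\gamma'(y'))|\ge c|y-y'|.\tag{A.5}$$
The second bound follows from $\det(\gamma'(y),\gamma'(y'))=\int_y^{y'}\det(\gamma'(y),\gamma''(s))\,ds$.

Let $\tilde Y$ be uniform on $J$, and fix $i\ne j$. With $\omega_k$ from Lemma 3.1, define
$$B_k=\big(\mathbb I(\omega_k(\tilde Y)=i),\ \mathbb I(\omega_k(\tilde Y)=j)\big),\qquad\text{so that}\qquad\gamma(\tilde Y)=\sum_kq_kB_k.$$
For large $n$, put
$$A=(B_1,\dots,B_n),\qquad W=(B_{n+1},\dots,B_{2n}),\qquad H_n=H(A),\qquad\delta=e^{-\alpha n}.$$
Let $Z$ be the square of the planar grid of side $\delta^2$ that contains $\sum_{k=n+1}^{2n}q_kB_k$. It is a function of $W$.

**New information.** The pair $(A,Z)$ determines $\gamma(\tilde Y)$ within $O(\delta^2)$. By (A.5), each of its values has probability $O(\delta^2)$. Therefore
$$H(Z\mid A)\ge2\alpha n-H_n-O(1).\tag{A.6}$$

**Repeated information.** For a value $a$ of $A$, let $J_a\subseteq J$ be the set on which $A=a$, and fix $y_a\in J_a$. By (A.5), $J_a$ has diameter $O(\delta)$. On this set, Taylor's formula gives
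$$\sum_{k=n+1}^{2n}q_kB_k=\Big(\gamma(y_a)-\sum_{k\le n}q_kB_k\Big)+(\tilde Y-y_a)\gamma'(y_a)+O(\delta^2).$$
The term in parentheses depends only on $a$. So the squares of $\mathcal Z_a$ lie in a rectangle of length $O(\delta)$ and width $O(\delta^2)$, parallel to $\gamma'(y_a)$.

By (A.5), two such rectangles meet in area $O(\min\{\delta^3,\delta^4/|y_a-y_{a'}|\})$. Each square has area $\delta^4$. Hence, for all $y\in J_a$ and $y'\in J_{a'}$,
$$|\mathcal Z_a\cap\mathcal Z_{a'}|\le\frac C{\delta+|y-y'|}.$$
Integrating over $J\times J$ gives $\mathbb E|\mathcal Z_A\cap\mathcal Z_{A'}|=O(n)$. Lemma A.1 and (A.6) now yield
$$I(W;A)\ge I(Z;A)\ge2\alpha n-H_n-O(\log n).$$

**Combining the two.** Since $H(W\mid A)=H_{2n}-H_n$,
$$\sum_{k=n+1}^{2n}H(B_k)\ \ge\ H(W)\ \ge\ 2\alpha n+H_{2n}-2H_n-O(\log n).\tag{A.7}$$
Average (A.7) over all ordered pairs $i\ne j$. The averaged law of each $B_k$ is $(1/T,1/T,1-2/T)$. By concavity of entropy, the averaged left side is at most $nh_T$. Writing $\lambda_n\ge0$ for the average of $H_n/n$, we obtain
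$$2(\lambda_{2n}-\lambda_n)\le h_T-2\alpha+O\Big(\frac{\log n}n\Big).$$
If $2\alpha>h_T$, then $\lambda_{2^m}\to-\infty$, which is impossible. Finally, $h_3=\log3$ gives the value for $T=3$. □

*Proof of Corollary 4.1.* For logistic and Student noise, $\log u$ is Lipschitz. The posterior is then bounded away from zero, and Cond. 4.1 holds. For Gaussian noise, a small posterior coordinate forces $|y|$ to be large. Each $\log(\eta_x/\eta_{x'})$ is affine in $y$ with nonzero slope, so Cond. 4.1 holds again. Thm. 4.2 gives $\rho^*(P)\le\rho_T$, and Thm. 4.1 gives equality for $T=2$.

Let $T\ge3$. In all three cases $\eta$ is real-analytic. Suppose that $\eta_i'\eta_j''-\eta_j'\eta_i''$ vanishes identically for some $i\ne j$. Then $(\eta_i,\eta_j)$ is constant or has constant tangent direction on an interval. By analyticity it lies on a line, say $\beta_1\eta_i+\beta_2\eta_j=\beta_0$ with $(\beta_1,\beta_2)\ne0$.

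Multiplying by the density of $Y$ gives $\sum_xc_xu(y-a_x)=0$. The coefficients $c_x$ are not all zero, because there is a third category. The Fourier transform of $u$ is nonzero near the origin, so $\sum_xc_xe^{\sqrt{-1}\,a_xs}=0$ for all small $s$. This is impossible for distinct $a_x$.

Each determinant therefore has isolated zeros, and Cond. 4.2 holds. Thm. 4.4 gives equality for $T=3$, and in general
$$\log\frac1{\rho^*(P)}\le\frac{h_T}2=\frac{\log T}T+\frac{T-2}{2T}\log\Big(1+\frac2{T-2}\Big)\le\frac{1+\log T}T.\qquad\square$$
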